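\documentclass[12pt,reqno]{amsart}
\usepackage{amsfonts,amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Tr}{{\rm Tr\,}}
\newcommand{\dist}{{\rm dist\,}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}
\title[Stochastic Perron's method in arbitrary bounded domains]{Stochastic Perron's method in arbitrary bounded domains: a dichotomy for nondegenerate exit time control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Stochastic Perron method for discounted exit time control problems in Rokhlin's form, where the semi-solutions are continuous up to the boundary, without assuming the Strong Comparison Result. The state is a nondegenerate controlled diffusion in dimension $d\ge 2$ with Lipschitz coefficients, stopped on leaving an open domain. We prove that the two Perron envelopes coincide with the value function in every bounded domain, for all continuous data, if and only if at each point the control changes the covariance matrix only by a scalar factor. If two actions give non-proportional matrices at a single point, there is a domain in which the upper envelope exceeds the value, at some point, by almost the whole oscillation of the boundary data. The construction also shows that Keldysh's theorem on envelopes of semi-solutions continuous up to the boundary fails for Pucci's equation with any ellipticity ratio greater than one.
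\end{abstract}

\maketitle

\section{Introduction}
\label{sec:1}
The Stochastic Perron Method (SPM) of Bayraktar and S\^irbu \cite{BaySir12}, \cite{BaySir13} identifies the value function $v$ of a control problem without the dynamic programming principle (DPP). One considers two families of functions, which behave like sub- and supermartingales along the state process. Their envelopes $u_-$, $w_+$ satisfy
\begin{equation} \label{eq:1.1}
u_-\le v\le w_+
\end{equation}
and are, respectively, a viscosity supersolution and a viscosity subsolution of the Hamilton-Jacobi-Bellman (HJB) equation. The method succeeds when the envelopes coincide.

Rokhlin \cite{Rok14} carried this scheme over to problems stopped at the exit from a domain $G$. His semi-solutions are continuous on $\overline G$, and (\ref{eq:1.1}) holds in any domain. To close the gap he assumed the Strong Comparison Result (SCR), that is, comparison in $G$ between semi-solutions satisfying the Dirichlet condition in the viscosity sense. The SCR is known for smooth and for certain non-smooth domains, under conditions on the dynamics at the boundary \cite{BarBur95}, \cite{BarRou98}, \cite{Cha04}, and it still appears as a hypothesis in recent work \cite{CarPicSil25}. It is false already for Brownian motion in a slit disc.

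The classical Perron method needs no such hypothesis. By Wiener's theorem, the upper and lower Perron solutions of the Laplace equation agree for continuous data in every bounded domain. Keldysh \cite{Kel41} showed that this remains true if only functions continuous on $\overline G$ are admitted, although the solution itself may be discontinuous at the boundary. See \cite{Net80} for a survey and \cite{Luk74} for the failure of this property for the heat equation. It is therefore natural to ask whether the SCR is only a device of the proof. Does the SPM verify the value function of a nondegenerate exit time problem in every bounded domain?

We answer this question for Lipschitz coefficients and $d\ge 2$. The answer is positive if at each point the covariance matrices of different actions are proportional. This covers all nondegenerate problems with uncontrolled volatility. The answer is negative for every other nondegenerate system, however close the matrices are to each other. In that case we construct a very irregular domain in which no supersolution continuous up to the boundary comes near the value. Boundary regularity and the usual Perron solutions of fully nonlinear equations in general domains were studied in \cite{LeeLee23}. Perron-type formulas for the value were obtained in \cite{CriParPar26} for measurable coefficients, where comparison is unavailable for a different reason. We know of no earlier result on Keldysh's theorem for fully nonlinear equations.

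The positive part follows the classical route through barriers continuous on $\overline G$. The main work is the counterexample. We remove from a ball infinitely many generations of small holes, which accumulate at a compact set. In each generation the controller can steer away either from the holes of that generation or from all later holes, but not from both, and the two choices carry almost the same risk. Thus the risk can be postponed but not removed. A continuous supersolution has almost the same value on the late holes as at nearby points of the domain, and so it does not see the postponed risk. The steering device is inspired by Wolff's gap series for the $p$-Laplacian \cite{Wol07} and by their use in \cite{LloManWu05}. The replacement of a source term by small holes is in the spirit of homogenization in perforated domains \cite{CioMur82}, \cite{CafLee08}.

Section \ref{sec:2} describes the problem and states the main result (Theorem \ref{th:1}). Section \ref{sec:3} treats proportional covariance matrices. In Section \ref{sec:4} we build two correctors, and in Section \ref{sec:5} we use them to construct the counterexample. Section \ref{sec:6} completes the proof of Theorem \ref{th:1} and discusses the DPP and Pucci's equation.

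\section{The control problem and its Perron envelopes}
\label{sec:2}
Let $d\ge 2$, and let $W$ be a multidimensional Brownian motion with respect to a filtration $(\mathscr F_s)$ satisfying the usual conditions. The state equation in $\mathbb R^d$ is
\begin{equation} \label{eq:2.1}
dX_s=b(X_s,\alpha_s)\,ds+\sigma(X_s,\alpha_s)\,dW_s,\quad X_0=x.
\end{equation}
A control $\alpha$ is a progressively measurable process with values in a compact subset $A$ of a Euclidean space. The coefficients $b$, $\sigma$ are continuous on $\mathbb R^d\times A$ and Lipschitz in $x$, uniformly in $a$. Put
$$ c=\tfrac12\sigma\sigma^T,\qquad \mathcal L^a\varphi=\Tr(c(\cdot,a)D^2\varphi)+b(\cdot,a)\cdot D\varphi .$$
The open ball with center $x$ and radius $r$ is denoted by $B_r(x)$.

Fix $\beta>0$. Let $G$ be a bounded domain (a connected open set), $f\in C(\overline G\times A)$ and $g\in C(\partial G)$. With $\theta=\inf\{s\ge 0:X_s\notin G\}$, the value function is
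$$ v(x)=\sup_\alpha\mathsf E\left(\int_0^\theta e^{-\beta s}f(X_s,\alpha_s)\,ds+e^{-\beta\theta}g(X_\theta)\right).$$
This is the problem of \cite{Rok14} with $\widehat G=G$. The HJB equation is
\begin{equation} \label{eq:2.2}
\beta u-\sup_{a\in A}\left[f(\cdot,a)+\mathcal L^a u\right]=0.
\end{equation}

A randomized initial condition $(\tau,\xi)$ consists of a stopping time $\tau$ and an $\mathscr F_\tau$-measurable vector $\xi$, which lies in $\overline G$ on $\{\tau<\infty\}$. Given such a pair and a control $\alpha$, let $X$ solve the state equation from $X_\tau=\xi$, let $\theta$ be its first exit time from $G$ starting at time $\tau$, and put
$$ Z_t(u)=\int_\tau^t e^{-\beta s}f(X_s,\alpha_s)\,ds+e^{-\beta t}u(X_t),\quad t\ge\tau.$$

\begin{definition}[\cite{Rok14}] \label{df:1}
A function $u\in C(\overline G)$ with $u\le g$ on $\partial G$ is a \emph{stochastic subsolution} if for each $(\tau,\xi)$ some control satisfies $\mathsf E(Z_{\tau'}(u)|\mathscr F_\tau)\ge Z_\tau(u)$ for all stopping times $\tau'\in[\tau,\theta]$. A function $w\in C(\overline G)$ with $w\ge g$ on $\partial G$ is a \emph{stochastic supersolution} if $\mathsf E(Z_{\tau'}(w)|\mathscr F_\tau)\le Z_\tau(w)$ for all $(\tau,\xi)$, all controls and all such $\tau'$.
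\end{definition}

Let $u_-$ be the supremum of the stochastic subsolutions and $w_+$ the infimum of the stochastic supersolutions. We use the following results of \cite[Sections 3, 4]{Rok14}, which do not require the SCR. The inequalities (\ref{eq:1.1}) hold on $\overline G$. The function $u_-$ is bounded and lower semicontinuous (lsc) on $\overline G$, and is a viscosity supersolution of (\ref{eq:2.2}) in $G$. The function $w_+$ is bounded and upper semicontinuous (usc) on $\overline G$, and is a viscosity subsolution in $G$.

We also consider the analytic counterparts of these envelopes. Let $u_c$ be the supremum of all $u\in C(\overline G)$ which are viscosity subsolutions of (\ref{eq:2.2}) in $G$ and satisfy $u\le g$ on $\partial G$. Let $w_c$ be the infimum of all viscosity supersolutions $w\in C(\overline G)$ with $w\ge g$ on $\partial G$. For the Laplace equation, the equality of these two envelopes is the form of Keldysh's theorem that concerns us.

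\begin{theorem} \label{th:1}
Assume that $c(x,a)$ is positive definite for all $(x,a)\in\mathbb R^d\times A$. The following conditions are equivalent:
\begin{itemize}
\item[(a)] $u_-=v=w_+$ on $G$ for every bounded domain $G$ and all continuous $f$, $g$;
\item[(b)] $u_c=w_c$ on $G$ for every bounded domain $G$ and all continuous $f$, $g$;
\item[(c)] for every $x\in\mathbb R^d$ the matrices $c(x,a)$, $a\in A$, are proportional to each other.
\end{itemize}
\end{theorem}

Both directions are proved in stronger, local forms (Theorems \ref{th:2} and \ref{th:3}). We will use three standard facts.

\begin{lemma} \label{lem:1}
Let $O\subset G$ be open.
\begin{itemize}
\item[(i)] Let $u$ be usc and $w$ be lsc on $\overline O$. If they are a viscosity sub- and supersolution of (\ref{eq:2.2}) in $O$ and $u\le w$ on $\partial O$, then $u\le w$ in $O$.
\item[(ii)] A function in $W^{2,\infty}_{\rm loc}(O)$ which is a sub- or supersolution of (\ref{eq:2.2}) almost everywhere is one in the viscosity sense.
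\item[(iii)] Stochastic sub- and supersolutions are, respectively, viscosity sub- and supersolutions in $G$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i) see \cite[Theorem 3.3, Example 3.6]{CraIshLio92}, and for (ii) see \cite{Lio83}. For (iii), let a test function touch the semi-solution at $x$ and violate the viscosity inequality in a small ball around $x$. Take $(\tau,\xi)=(0,x)$, and let $\tau'$ be the minimum of $1$ and the exit time from this ball. For a subsolution use the control from Definition \ref{df:1}. For a supersolution use a constant control at which the inequality is violated, shrinking the ball if necessary. It\^o's formula for the test function contradicts Definition \ref{df:1}.
\end{proof}

By (i) and (iii),
\begin{equation} \label{eq:2.3}
u_-\le u_c\le w_c\le w_+\quad\text{on }\overline G.
\end{equation}

\section{Proportional covariance matrices}
\label{sec:3}
In this section $G$ is an arbitrary bounded domain, and we assume only the following.
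\begin{itemize}
\item[(P)] For every $x$ in some neighbourhood of $\partial G$ the matrices $c(x,a)$, $a\in A$, are positive definite and proportional to each other.
\end{itemize}
The diffusion may degenerate away from the boundary. By (P) there are $r_1>0$ and a uniformly elliptic operator $L_0=\Tr(c_0D^2)$ on $\mathbb R^d$, with bounded Lipschitz coefficients, such that
$$ \mathcal L^a=\gamma(x,a)L_0+b(x,a)\cdot D\quad\text{when }\dist(x,\partial G)\le 2r_1.$$
Here $\gamma$ lies between two positive constants.

A point $y\in\partial G$ is called \emph{regular} if it is regular for the Laplacian. A compact set is called regular if it is not thin at any of its points. We need the following results of linear potential theory.
\begin{itemize}
\item The irregular points of $\partial G$ form a polar set, and thinness is characterized by Wiener's criterion \cite[Chapters 6, 7]{ArmGar01}.
\item The operator $L_0$ has the same regular boundary points and the same polar sets as the Laplacian \cite[Chapter VII]{Her62}.
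\item A compact set of positive capacity contains regular compact subsets whose capacity is arbitrarily close to its own \cite{Anc84}.
\end{itemize}
Capacities are taken relative to a fixed large ball $\mathbb B\supset\overline G$. For a regular compact set $F\subset\mathbb B$, let $h_F\in C(\overline{\mathbb B})$ equal $1$ on $F$, vanish on $\partial\mathbb B$ and solve $L_0h_F=0$ in $\mathbb B\setminus F$, where it is of class $C^2$.

\begin{lemma} \label{lem:2}
There is $C_0>0$ with the following property. Let $F$ be compact, with $\dist(x,\partial G)\le r_1$ for $x\in F\cap G$. If $k\ge 0$ and $L_0k=0$ in $G\setminus F$, then
$$\mathcal L^a\log(1+k)\le C_0\quad\text{in }G\setminus F,\quad a\in A.$$
\end{lemma}
\begin{proof}
Put $\varphi=\log(1+k)$. If $\dist(x,\partial G)\le 2r_1$, then
$$\mathcal L^a\varphi=-\gamma\,c_0D\varphi\cdot D\varphi+b\cdot D\varphi\le C_0.$$
Otherwise $B_{r_1}(x)\subset G\setminus F$. The Harnack inequality and the Schauder estimates give $|Dk(x)|+|D^2k(x)|\le Ck(x)$, so $D\varphi(x)$ and $D^2\varphi(x)$ are bounded independently of $k$.
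\end{proof}

\begin{lemma} \label{lem:3}
Let $u$ be bounded and usc, and $w$ bounded and lsc, on $\overline G$. If they are a viscosity sub- and supersolution of (\ref{eq:2.2}) in $G$, and $u\le w$ at the regular points of $\partial G$, then $u\le w$ in $G$.
\end{lemma}
\begin{proof}
For $\eps>0$ the set $F=\{y\in\partial G:u(y)-w(y)\ge\eps\}$ is compact and polar. Take finite unions of closed balls $F_j\downarrow F$, lying within distance $r_1$ of $\partial G$. Since $F$ is polar, $h_{F_j}\downarrow 0$ outside $F$. Choose $R>0$ with $\eps\log(1+R)\ge\sup(u-w)$ and put
$$\varphi_j=\eps\left(1+C_0/\beta+\log(1+Rh_{F_j})\right).$$
By Lemma \ref{lem:2}, $\beta\varphi_j-\mathcal L^a\varphi_j\ge 0$ in $G\setminus F_j$ for all $a$. Hence $w+\varphi_j$ is a supersolution there. It dominates $u$ on $\partial G\setminus F$ and on $F_j\cap\overline G$, and therefore in $G$, by Lemma \ref{lem:1}(i). Let $j\to\infty$ and then $\eps\to 0$.
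\end{proof}

The next lemma is a version of Keldysh's lemma on barriers. An ordinary barrier is not enough here, because it may be discontinuous at other boundary points.

\begin{lemma} \label{lem:4}
If $y\in\partial G$ is regular, then $u_-(y)=g(y)=w_+(y)$.
\end{lemma}
\begin{proof}
Let $\eps>0$ and $N=\sup|f|+\beta\sup|g|$. Since $c(y,a)$ is positive definite, we can choose $K>0$ and then a small $r>0$ so that $Kr^2\le\eps$ and
$$ K\mathcal L^a|x-y|^2\ge N\ \text{ in }B_r(y),\ a\in A,\qquad |g-g(y)|\le\eps\ \text{ on }B_r(y)\cap\partial G.$$
Consider the closed dyadic shells around $y$ which lie in $B_{r/2}(y)$. In the intersection of each shell with $\mathbb R^d\setminus G$ choose a regular compact subset, possibly empty, with at least half of its capacity. Let $F$ be the union of these subsets and $\{y\}$. It is compact and disjoint from $G$, and its Wiener series at $y$ diverges. Hence $F$ is regular.

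The function $k=1-h_F\ge 0$ is continuous on $\overline G$ and vanishes at $y$. By the strong maximum principle it is bounded away from zero on $\overline G\setminus B_r(y)$. Put
$$\Phi=\eps\left(2+C_0/\beta+\log(1+Rk)\right)-K|x-y|^2.$$
By Lemma \ref{lem:2}, the inequalities
$$\beta\Phi-\mathcal L^a\Phi\ge N\ \text{ in }G,\ a\in A,\qquad\Phi\ge|g-g(y)|\ \text{ on }\partial G$$
hold inside $B_r(y)$ for every $R>0$, and outside $B_r(y)$ for large $R$. Thus $w=g(y)+\Phi$ and $u=g(y)-\Phi$ belong to $C(\overline G)\cap C^2(G)$, satisfy $u\le g\le w$ on $\partial G$, and
$$\beta u-\mathcal L^au\le f(\cdot,a)\le\beta w-\mathcal L^aw\quad\text{in }G,\quad a\in A.$$
Apply It\^o's formula up to the exit times from an exhaustion of $G$, and pass to the limit by bounded convergence. We find that $w$ is a stochastic supersolution and $u$ is a stochastic subsolution. It remains to note that $\Phi(y)=\eps(2+C_0/\beta)$.
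\end{proof}

\begin{theorem} \label{th:2}
Let $G$ be a bounded domain satisfying {\rm (P)}. Then $u_-=v=w_+$ on $G$. Moreover, $v$ is the only bounded continuous viscosity solution of (\ref{eq:2.2}) in $G$ which tends to $g(y)$ at every regular point $y\in\partial G$.
\end{theorem}
\begin{proof}
Lemmas \ref{lem:3} and \ref{lem:4} give $w_+\le u_-$ in $G$. By (\ref{eq:1.1}) the three functions coincide in $G$, so $v$ is a continuous viscosity solution there. Its limits at regular points follow from Lemma \ref{lem:4} and the semicontinuity of the envelopes. If $\tilde v$ is another such solution, extend it to $\partial G$ by its upper and by its lower limits. Lemma \ref{lem:3} then gives $w_+\le\tilde v\le u_-$ in $G$.
\end{proof}

\section{Two correctors}
\label{sec:4}
In this section and the next we assume the following.
\begin{itemize}
\item[(NP)] At some point $x_0$ all the matrices $c(x_0,a)$ are positive definite, and two of them, $c(x_0,a_1)$ and $c(x_0,a_2)$, are not proportional.
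\end{itemize}
After an affine change of variables, $x_0=0$, $c(0,a_1)$ is the identity, and $c(0,a_2)$ is diagonal with $c_{11}/c_{dd}=\mu^2$, $\mu>1$. Write $x=(x',z)$, where $z=x_d$. Near the origin put
$$\bar c=\frac{c}{c_{dd}},\qquad\Lambda^a=\frac{1}{c_{dd}(x,a)}\,\mathcal L^a,\qquad\mathcal Fu=\min_{a\in A}\Lambda^au.$$
The coefficient of $\partial_z^2$ in every $\Lambda^a$ equals $1$, and $\mathcal Fu$ has the same sign as $\min_a\mathcal L^au$. The next lemma is the only place where non-proportionality is used.

\begin{lemma} \label{lem:5}
There are periodic functions $P,\widetilde P\in C^2(\mathbb R)$ and a number $\vartheta>1$ such that $P,\widetilde P>-1$ and $(1+P)(1+\widetilde P)\ge\vartheta$. Moreover, for all $x$ in a neighbourhood of $0$ and all $s\in\mathbb R$,
\begin{equation} \label{eq:4.1}
\min_{a\in A}\left\{\bar c_{11}(x,a)P''(s)+2|\bar c_{1d}(x,a)P'(s)|+P(s)\right\}\le 0,
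\end{equation}
and the same holds for $\widetilde P$.
\end{lemma}
\begin{proof}
Let $T=(\mu+1)\pi/2$ and define a $2T$-periodic function $p$ by
$$ p(s)=\mu\cos(s/\mu),\ \ |s|\le\mu\pi/2;\qquad p(T+s)=-\cos s,\ \ |s|\le\pi/2.$$
It is of class $C^2$, and at each point either $p''+p=0$ or $\mu^2p''+p=0$. The $T$-periodic function $p(s)+p(s+T)$ is positive. Indeed, for $|s|\le\pi/2$ it equals $\mu\cos(s/\mu)-\cos s>0$, and for $\pi/2<|s|\le T/2$ both terms are positive. Denote its minimum by $3m$ and put
$$P=t(p-m),\qquad\widetilde P=P(\cdot+T).$$
For small $t>0$ we have $P>-1$ and $(1+P)(1+\widetilde P)\ge 1+tm-Ct^2=:\vartheta>1$. At $x=0$ the left side of (\ref{eq:4.1}) is at most $-tm$, as one sees by taking $a_1$ or $a_2$. The claim follows by continuity.
\end{proof}

Fix $N\ge 0$ and $\eps\in(0,1/10)$. Choose $K_1>0$ and then a small $r_0<1/8$ with the following properties. The operators are uniformly elliptic in $B_{2r_0}(0)$. Lemma \ref{lem:5} applies in $D=B_{r_0}(0)$. The function $\psi=K_1(r_0^2-|x|^2)$ satisfies
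\begin{equation} \label{eq:4.2}
0\le\psi\le\eps,\qquad\mathcal L^a\psi\le-(N+\beta)\quad\text{in }D,\quad a\in A.
\end{equation}
Interpolating with the Laplacian, extend the operators $\Lambda^a$ from $D$ to $\mathbb R^d$. We take the extensions to be $1$-periodic in each coordinate of $x'$, uniformly elliptic, with bounded Lipschitz coefficients and $\bar c_{dd}=1$. Let $K$ bound their drifts.

We recall the elliptic theory that we need for the concave operator $\mathcal F$. The Dirichlet problem with a smooth right side and continuous boundary data, in a ball, an annulus or a periodic slab, has a unique solution which is $C^2$ inside and continuous up to the boundary. Interior $C^{2,\alpha}$ estimates hold \cite{Saf89}. For $u\in C^2$ we have $\mathcal Fu=Lu$ with a linear uniformly elliptic operator $L$ having bounded measurable coefficients. Hence the maximum principles and the weak and full Harnack inequalities apply \cite[Chapter 9]{GilTru01}. Finally, the interior gradient estimate \cite{Swi97} gives
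\begin{equation} \label{eq:4.3}
|Du(x)|\le C\Big(r^{-1}\mathop{\rm osc}_{B_r(x)}u+r\sup_{B_r(x)}|\mathcal Fu|\Big),\quad r\le 1.
\end{equation}

The second corrector replaces the edge of the function $-|z|$ by a lattice of poles. For $\ell>0$ with $1/\ell$ an integer, put
$$ S=\{|z|<\sqrt\ell\},\qquad Y=\ell\mathbb Z^{d-1}\times\{0\},\qquad B^y=B_{\ell/4}(y),\quad y\in Y.$$

\begin{lemma} \label{lem:6}
For all small $\ell$ there is a continuous function $\chi:S\to(-\infty,+\infty]$, finite outside $Y$, which is a $C^2$ solution of $\mathcal F\chi=0$ on $\{\chi<\infty\}$. With $C$ independent of $\ell$, it satisfies
\begin{align}
\chi+|z|&\ge-C\ell&&\text{in }S,\label{eq:4.4}\\
\chi+|z|&\le C\ell&&\text{in }S\setminus\textstyle\bigcup_yB_{\ell/16}(y),\label{eq:4.5}\\
|D\chi|&\le C&&\text{in }\{|z|\le\sqrt\ell/2\}\setminus\textstyle\bigcup_yB^y,\label{eq:4.6}\\
|D(\chi+|z|)|&\le C\sqrt\ell&&\text{in }\{\sqrt\ell/4\le|z|\le\sqrt\ell/2\}.\label{eq:4.7}
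\end{align}
The same holds around any plane $\{z=z_0\}$.
\end{lemma}
\begin{proof}
We work with functions periodic in $x'$, so that $Y$ can be treated as a finite set. For $r<\ell/32$ take smooth non-zero functions $\varphi_y\ge 0$ supported in $B_r(y)$. For $t\in[0,\infty)^Y$ let $\chi_t$ solve
$$\mathcal F\chi_t=-\sum_yt_y\varphi_y\ \text{ in }S,\qquad\chi_t=-\sqrt\ell\ \text{ on }\partial S.$$
The minimum $m_y(t)$ of $\chi_t$ over the closure of $B^y$ is continuous in $t$. By comparison and homogeneity, $\chi_t+\sqrt\ell\ge t_y(\chi_{e_y}+\sqrt\ell)$, where $e_y$ is a coordinate vector. The last bracket is positive in $S$. Hence there is $R>0$ such that $m_y(t)>0$ whenever $t_y=R$. By Brouwer's theorem the map
$$t\mapsto\big(\min\{R,(t_y-m_y(t))^+\}\big)_{y\in Y}$$
has a fixed point in $[0,R]^Y$. At this point
\begin{equation} \label{eq:4.8}
m_y(t)\ge 0,\qquad t_y\,m_y(t)=0,\qquad y\in Y.
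\end{equation}
Denote the corresponding solution by $\chi^r$. We prove (\ref{eq:4.4}), (\ref{eq:4.5}) for it, uniformly in $r$, by using the functions
$$\phi_\pm=-|z|\pm K(\ell-z^2).$$
For small $\ell$ they satisfy $\Lambda^a\phi_+\le 0\le\Lambda^a\phi_-$ in $S\setminus\{z=0\}$.

Let $\lambda\ge 0$ be the maximum of the negative part of $\chi^r$ on $\{z=0\}$. Comparison in each half of $S$ gives $\chi^r\ge\phi_--\lambda$. Suppose that $\lambda>0$, and let $\chi^r(x)=-\lambda$ at a point $x$ of this plane. The function $\chi^r+\lambda+(K+4d)\ell$ is a nonnegative supersolution in $B_{4d\ell}(x)$ and equals $(K+4d)\ell$ at $x$. By (\ref{eq:4.8}) it is at least $\lambda$ on some ball $B^y\subset B_{d\ell}(x)$. The weak Harnack inequality gives $\lambda\le C\ell$, and (\ref{eq:4.4}) follows.

If $t_y>0$, then $\chi^r$ vanishes somewhere on $\partial B^y$, by (\ref{eq:4.8}) and the minimum principle. Apply the Harnack inequality to the nonnegative solution $\chi^r+C\ell$ in the connected annulus $\{\ell/32<|x-y|<\ell/2\}$. It gives $\chi^r\le C\ell$ on $\partial B_{\ell/16}(y)$. Outside the balls $B_{\ell/16}(y)$ with $t_y>0$, the function $\chi^r$ is a solution. The function $\phi_+$ has a concave edge and is a supersolution in all of $S$. Comparison with $\phi_++C\ell$ proves (\ref{eq:4.5}).

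By the Harnack inequality and the interior estimates, along a sequence $r\to 0$ the functions $\chi^r$ converge in $C^2_{\rm loc}(S\setminus Y)$ to a solution $\chi$ satisfying (\ref{eq:4.4}), (\ref{eq:4.5}). To get (\ref{eq:4.6}), apply (\ref{eq:4.3}) to $\chi$ in balls of radius $\ell/8$. To get (\ref{eq:4.7}), apply it to $\chi+|z|$ in balls of radius $\sqrt\ell/8$, where $|\mathcal F(\chi+|z|)|\le K$.

It remains to examine a point $y\in Y$. By the minimum principle for $\chi^r$, the minimum of $\chi$ over $\partial B_s(y)$ does not decrease as $s\downarrow 0$. If it tends to $+\infty$, put $\chi(y)=+\infty$. Otherwise $\chi$ is bounded near $y$, by the Harnack inequality. In this case let $\bar\chi$ solve $\mathcal F\bar\chi=0$ in $B^y$ with the boundary values of $\chi$. Since the $\chi^r$ are supersolutions, $\chi\ge\bar\chi$.

For each $a$ we have $\Lambda^a\chi\ge 0$ near $y$, except at $y$ itself. The function
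$$\big(-\log|\bar c(y,a)^{-1/2}(x-y)|\big)^{1/2}$$
tends to $+\infty$ at $y$ and is a supersolution for $\Lambda^a$ near $y$, because $d\ge 2$ and the coefficients are Lipschitz. Subtracting small multiples of it, we see that the usc extension of $\chi$ is a viscosity subsolution for $\Lambda^a$ in $B^y$. This holds for every $a$, so it is a subsolution for $\mathcal F$, and $\chi\le\bar\chi$. Thus the singularity is removable.
\end{proof}

\section{Non-proportional covariance matrices}
\label{sec:5}
We keep the notation of Section \ref{sec:4} and put $\mathcal X=C(\overline D)\cap W^{2,\infty}_{\rm loc}(D)$. For $s<t$, a \emph{cap between $s$ and $t$} is a smooth concave nondecreasing function $\Theta$ which is the identity on $(-\infty,s]$ and is constant on $[t,+\infty]$. If $\mathcal Fu=0$, then $\mathcal F\Theta(u)\le 0$, with equality on $\{u<s\}$.

Let $h_0\in C(\overline D)$ equal $1$ on $B_{r_0/2}(0)$, vanish on $\partial D$ and solve $\mathcal Fh_0=0$ in the annulus between them. Fix a point $\bar x$ with $h_0(\bar x)=1-5\eps$.

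\begin{definition} \label{df:2}
A \emph{configuration} $(Q,E,\rho,U,V)$ consists of compact sets $Q,E\subset D\setminus\{\bar x\}$, a continuous function $\rho\ge 0$ on $D$ vanishing outside $E$, and functions $U,V\in\mathcal X$ such that
\begin{itemize}
\item[(C1)] $\mathcal FU\ge-\rho$ a.e.\ in $D\setminus Q$, and $\mathcal FV\le-\rho$ a.e.\ in $D$;
\item[(C2)] $U<1$, $U<V$ and $V>0$ on $\overline D$; $U<0$ on $\partial D$; $U(\bar x)>1-7\eps$;
\item[(C3)] $V>1/\eps$ on $Q$, and $V<1-\eps$ on $E\cup\{\bar x\}$.
\end{itemize}
\end{definition}

Here $Q$ is the union of the holes already made, and $\rho$ represents the holes still to be made in $E$. The function $U$ bounds the total risk from below. The function $V$ shows that the controller can make the share of $Q$ in this risk small. With a cap $\Theta$ between $1-4\eps$ and $1-3\eps$, a first configuration is
\begin{equation} \label{eq:5.1}
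\begin{gathered}
Q_0=\emptyset,\qquad E_0=\{h_0\ge 1-4\eps\},\qquad\rho_0=-\mathcal F\Theta(h_0),\\
U_0=\Theta(h_0)-\eps,\qquad V_0=\Theta(h_0)+\eps.
\end{gathered}
\end{equation}

The following lemma is the main step of the construction.

\begin{lemma} \label{lem:7}
For any configuration $(Q,E,\rho,U,V)$ and any $r>0$ there are a configuration $(Q',E',\rho',U',V')$ with $Q\subset Q'\subset Q\cup E$, $E'\subset E$, and a function $\widetilde V\in\mathcal X$ such that
\begin{itemize}
\item[(a)] $\mathcal F\widetilde V\le 0$ a.e.\ in $D$, $\widetilde V>0$ on $\overline D$, and $\widetilde V(\bar x)<1$;
\item[(b)] $\widetilde V>1/\eps$ on $Q$, and $\widetilde V\ge 1$ on $Q'\cup E'$;
\item[(c)] each point of $E'$ lies in an open ball $B$ of radius less than $r$, with $\overline B\subset E$ and $\widetilde V<1-\eps$ on $\partial B$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\delta\in(0,1)$ be small and put $M=\eps^{-2}$. The constants in $O(\delta)$ depend only on the operator, on $\eps$ and on the given configuration. We denote by $e=e(z)$ any bounded nonnegative Borel function with $\int_{-1}^1e\,dz=O(\delta)$. It may change from line to line. Differential inequalities are understood almost everywhere.

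\smallskip
\emph{Step 1: moving the source to planes.} Choose a smooth $\tilde\rho\ge 0$ with $|\tilde\rho-\rho|\le\delta$ and with compact support in the open set $\{\rho>0\}\subset E$. Fix a compact neighbourhood $E^*\subset\{\rho>0\}$ of this support. Let $\omega$ be the $1$-periodic function equal to $s(s-1)/2$ on $[0,1]$, and put
$$\phi_h=h^2\tilde\rho(x)\,\omega(z/h),\qquad\Sigma=\{z\in h\mathbb Z\}.$$
Since $\bar c_{dd}=1$, we can fix $h$ so small that $|\phi_h|\le\delta$ and $|\Lambda^a\phi_h-\rho|\le 2\delta$ outside $\Sigma$, for all $a$. Then the functions
$$U^{(1)}=U+\phi_h,\qquad V^{(1)}=(1+\delta)(V+\phi_h)$$
satisfy $\mathcal FU^{(1)}\ge-2\delta$ in $D\setminus Q$ and $\mathcal FV^{(1)}\le 4\delta$ in $D$.

Say that $u\in C(\overline D)$ \emph{has edge} $k$, where $k$ is a $C^2$ function on $\Sigma$, if $u$ is locally $W^{2,\infty}$ in $D\setminus\Sigma$ and $u+k(x',z_0)|z-z_0|$ is locally $W^{2,\infty}$ near each plane $\{z=z_0\}$ of $\Sigma$. Then $U^{(1)}$ and $V^{(1)}$ have edges $\kappa$ and $(1+\delta)\kappa$, where
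$$\kappa=\tfrac12h\tilde\rho|_\Sigma.$$

The modifications in Steps 2 and 3 are made near each of the finitely many planes of $\Sigma$ that meet $D$. We write them for the plane $\{z=0\}$. The parameter $\ell$ is always so small that the strips around different planes are disjoint and the modifications are supported in $E^*$. Let $\zeta_\ell=\zeta(z/\sqrt\ell)$, where $\zeta$ is smooth, takes values in $[0,1]$, equals $1$ on $[-1/4,1/4]$ and is supported in $(-1/2,1/2)$.

\smallskip
\emph{Step 2: two ways of steering.} Let $u$ be a function with an edge. Let $k\ge 0$ be a $C^2$ function on $\Sigma$ supported in the support of $\kappa$. Put
$$\phi=\ell\,k(x')\,\zeta_\ell\,P(x_1/\ell)\,e^{-|z|/\ell}.$$
Adding $\phi$ to $u$ adds $kP(x_1/\ell)$ to its edge. Up to terms bounded uniformly in $\ell$,
$$\Lambda^a\phi=\ell^{-1}k\zeta_\ell\,e^{-|z|/\ell}\left(\bar c_{11}P''-2({\rm sgn}\,z)\,\bar c_{1d}P'+P\right).$$
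By (\ref{eq:4.1}), $\mathcal F\phi\le C$. The first and second derivatives of $u$ are bounded in $E^*\setminus\Sigma$. Therefore
\begin{equation} \label{eq:5.2}
|\phi|\le C\ell,\qquad\mathcal F(u+\phi)\le\mathcal Fu+CI_{\{|z|\le\sqrt\ell\}},
\end{equation}
where $C$ depends on $u$ and $k$, but not on $\ell$. The same holds with $\widetilde P$ in place of $P$.

Fix $n$ with $\vartheta^n\ge M(1+M)\delta^{-3}$. Starting from $V^{(1)}$, perform this operation $n$ times. At the $j$-th step use a scale $\ell_j$ and
$$k=\delta\kappa\prod_{i<j}\big(1+P(x_1/\ell_i)\big).$$
Call the result $V^{(2)}$. Starting again from $V^{(1)}$, do the same with $\widetilde P$ and the same scales, and call the result $\widetilde V^{(2)}$. Choose $\ell_1,\dots,\ell_n$ successively, so small that at each step $\sup|\phi|$ and the $z$-integral of the error in (\ref{eq:5.2}), summed over the planes, are at most $\delta/n$. Then
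$$V^{(2)}=V+O(\delta),\quad\widetilde V^{(2)}=V+O(\delta),\quad\mathcal FV^{(2)}\le e,\quad\mathcal F\widetilde V^{(2)}\le e.$$
The edges of these functions are $\kappa(1+\delta\Pi)$ and $\kappa(1+\delta\widetilde\Pi)$, where
$$\Pi=\prod_{j\le n}\big(1+P(x_1/\ell_j)\big),\qquad\widetilde\Pi=\prod_{j\le n}\big(1+\widetilde P(x_1/\ell_j)\big).$$
Both products are positive, and by Lemma \ref{lem:5}
\begin{equation} \label{eq:5.3}
\Pi\widetilde\Pi\ge M(1+M)\delta^{-3}.
\end{equation}

\smallskip
\emph{Step 3: replacing the edges by peaks.} Take a new small $\ell$ and the objects $Y$, $B^y$, $\chi$ of Lemma \ref{lem:6}. Divide the lattice points with $\kappa(y)>0$ into two classes,
$$Y_Q=\{y:\kappa(y)>0,\ \delta\Pi(y)>M\},\qquad Y_E=\{y:\kappa(y)>0,\ \delta\Pi(y)\le M\}.$$
For small $\ell$ the closures of the corresponding balls $B^y$ lie in $E^*$. Define levels $t_y$ by
\begin{equation} \label{eq:5.4}
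\kappa(y)t_y=1-V(y),\ \ y\in Y_Q;\qquad\kappa(y)t_y=\frac{\delta}{1+M},\ \ y\in Y_E,
\end{equation}
and put $t_y=1$ at the other lattice points. Since $1-V>\eps$ on $E$, these levels have a positive lower bound independent of $\ell$.

Let $\hat\chi=\Theta_y(\chi)$ in each $B^y$, where $\Theta_y$ is a cap between $t_y$ and $(1+\delta)t_y$, and let $\hat\chi=\chi$ elsewhere. By (\ref{eq:4.5}), for small $\ell$ the caps act only inside the balls $B_{\ell/16}(y)$. Hence $\hat\chi\in C^2(S)$. Put
$$H_y=\{x\in B^y:\hat\chi(x)\ge t_y\},\qquad\nu_y=-I_{B^y}\mathcal F\hat\chi,\qquad\eta_y=I_{B^y}\hat\chi^+.$$
The set $H_y$ is compact, possibly empty. The function $\nu_y$ is continuous and nonnegative, and vanishes outside $H_y$. Also
\begin{equation} \label{eq:5.5}
0\le\eta_y\le(1+\delta)t_y,\qquad\eta_y\ge t_y\ \text{ on }H_y.
\end{equation}

Let $u$ be any of $U^{(1)}$, $V^{(2)}$, $\widetilde V^{(2)}$, and let $k\ge 0$ be its edge. Take a smooth cut-off $\gamma$ with values in $[0,1]$, equal to $1$ on $B_{1/4}(0)$ and supported in $B_{1/3}(0)$. Put
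$$\hat k(x)=k(x')+\sum_y\gamma\Big(\frac{x-y}{\ell}\Big)\big(k(y)-k(x')\big).$$
Then $\hat k\ge 0$, $\hat k=k(y)$ in $B^y$, and
\begin{equation} \label{eq:5.6}
|\hat k-k|\le C\ell,\qquad|D\hat k|\le C,\qquad|D^2\hat k|\le C/\ell.
\end{equation}
The function
$$u^\sharp=u+\zeta_\ell\,\big(k|z|+\hat k\hat\chi\big)$$
has no edge, so it belongs to $\mathcal X$. We claim that, with $C$ independent of $\ell$,
\begin{equation} \label{eq:5.7}
\begin{gathered}
\Big|u^\sharp-u-\sum_yk(y)\eta_y\Big|\le C\ell,\\
\Big|\mathcal Fu^\sharp-\mathcal Fu+\sum_yk(y)\nu_y\Big|\le CI_{\{|z|\le\sqrt\ell\}}.
\end{gathered}
\end{equation}

It suffices to check this in $E^*\cap\{|z|\le\sqrt\ell/2\}$, where $\Lambda^au$ is bounded. In $B^y$ we have $u^\sharp=(u+k|z|)+k(y)\hat\chi$, and the first term has bounded first and second derivatives. Together with (\ref{eq:4.4}), this gives (\ref{eq:5.7}) in $B^y$. Outside the balls,
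$$u^\sharp-u=\zeta_\ell\hat k\,(\chi+|z|)+(k-\hat k)|z|,$$
which is $O(\ell)$ by (\ref{eq:4.4}), (\ref{eq:4.5}). The last term is supported in $\{|z|\le\ell\}$, so by (\ref{eq:5.6}) its first and second derivatives are bounded. Furthermore,
\begin{align*}
\Lambda^a\big[\zeta_\ell\hat k(\chi+|z|)\big]={}&\zeta_\ell\hat k\,\Lambda^a\chi+\zeta_\ell\hat k\,\Lambda^a|z|+(\chi+|z|)\Lambda^a(\zeta_\ell\hat k)\\
&+2\bar c\,D(\zeta_\ell\hat k)\cdot D(\chi+|z|).
\end{align*}
The second term is bounded. So is the third, since $\Lambda^a(\zeta_\ell\hat k)=O(1/\ell)$. The fourth is bounded by (\ref{eq:4.6}) and, where $D\zeta_\ell\ne 0$, by (\ref{eq:4.7}). The minimum over $a$ of the first term is zero. Thus $\mathcal Fu^\sharp$ is bounded outside the balls, and (\ref{eq:5.7}) is proved.

Fix $\ell<r$ so small that the first error in (\ref{eq:5.7}) and the $z$-integral of the second, summed over the planes, are at most $\delta$ for all three functions. We also require that $U$ and $V$ oscillate by at most $\delta$ on each ball $B^y\subset E^*$. From now on $Y_Q$ and $Y_E$ include the points of all the planes. Put
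$$Q'=Q\cup\bigcup_{y\in Y_Q}H_y,\qquad E'=\bigcup_{y\in Y_E}H_y,\qquad\rho'=\sum_{y\in Y_E}\kappa(y)\nu_y.$$
Denote the three modified functions by $U^\sharp$, $V^\sharp$, $\widetilde V^\sharp$. The edge of $U^{(1)}$ is $\kappa$, and the other two edges are at least $\kappa$. Hence (\ref{eq:5.7}) gives, with a common $e$,
\begin{equation} \label{eq:5.8}
\mathcal FU^\sharp\ge-\rho'-e\ \text{ in }D\setminus Q';\qquad\mathcal FV^\sharp\le-\rho'+e,\ \ \mathcal F\widetilde V^\sharp\le e\ \text{ in }D.
\end{equation}

\smallskip
\emph{Step 4: removing the errors.} Let $\Omega(z)$ solve $\Omega''=K\Omega'+e$, $\Omega(-1)=\Omega'(-1)=0$. Then $\Omega\in W^{2,\infty}(-1,1)$, $\Omega'\ge 0$, $\Omega=O(\delta)$, and $\Lambda^a\Omega\ge e$ for all $a$. Put
$$U'=U^\sharp+\Omega,\qquad V'=V^\sharp-\Omega,\qquad\widetilde V=\widetilde V^\sharp-\Omega.$$
By (\ref{eq:5.8}), condition (C1) holds for the new objects, and $\mathcal F\widetilde V\le 0$. Uniformly on $\overline D$,
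\begin{align*}
U'&=U+\textstyle\sum_y\kappa(y)\eta_y+O(\delta),\\
V'&=V+\textstyle\sum_y(1+\delta\Pi(y))\kappa(y)\eta_y+O(\delta),\\
\widetilde V&=V+\textstyle\sum_y(1+\delta\widetilde\Pi(y))\kappa(y)\eta_y+O(\delta).
\end{align*}
The sums are nonnegative and vanish outside the disjoint open balls $B^y$, $y\in Y_Q\cup Y_E$. In particular, they vanish at $\bar x$, on $\partial D$ and on the spheres $\partial B^y$. The second sum dominates the first.

The inequalities in (C2), (C3) are strict and hold on compact sets, so they survive errors $O(\delta)$ when $\delta$ is small. This gives (a), (c), the first part of (b), and all of (C2), (C3) except for the upper bounds inside the balls and the lower bound on the new holes. We check these, and the rest of (b), from (\ref{eq:5.4}), (\ref{eq:5.5}).

Let $y\in Y_Q$. In $B^y$,
$$U'\le U(y)+(1+\delta)(1-V(y))+O(\delta)=1-(V-U)(y)+O(\delta)<1.$$
On $H_y$ we have $V'\ge V+(1+M)\eps-O(\delta)>1/\eps$ and
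$$\widetilde V\ge V(y)+(1-V(y))-O(\delta)=1-O(\delta).$$

Let $y\in Y_E$. In $B^y$ we have $(1+\delta\Pi(y))\kappa(y)\eta_y\le 2\delta$. Hence $U'=U+O(\delta)<1$ and $V'=V+O(\delta)<1-\eps$ there. By (\ref{eq:5.3}), $\delta\widetilde\Pi(y)\ge(1+M)/\delta$, so that $\widetilde V\ge 1-O(\delta)$ on $H_y$.

Adding a positive constant $O(\delta)$ to $\widetilde V$, we obtain (b) while preserving (a) and (c).
\end{proof}

\begin{theorem} \label{th:3}
Assume {\rm (NP)}. For any $N\ge 0$ and $\eps\in(0,1/10)$ there are a bounded domain $G$, a point $\bar x\in G$ and a continuous function $g:\partial G\to\{0,1\}$ such that, for every continuous $f$ with $|f|\le N$,
$$\max\{v(\bar x),u_c(\bar x)\}\le 8\eps<1-2\eps\le w_c(\bar x)\le w_+(\bar x).$$
\end{theorem}
\begin{proof}
Start from (\ref{eq:5.1}). Applying Lemma \ref{lem:7} to $(Q_n,E_n,\rho_n,U_n,V_n)$ with $r=2^{-n}$, we get the next configuration and a function $\widetilde V_n$. The compact sets $\Gamma_n=Q_n\cup E_n$ and $E_n$ decrease. Denote their intersections by $\Gamma$ and $E_\infty$. Let $G$ be the component of $D\setminus\Gamma$ containing $\bar x$. Its boundary lies in the union of the disjoint compact sets $\partial D$ and $\Gamma$. Put $g=1$ on $\partial G\cap\partial D$ and $g=0$ on $\partial G\cap\Gamma$.

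\smallskip
\emph{The bound for $v$.} Let $X$ start at $\bar x$ under any control, and let $\theta_D$ be its exit time from $D$. By (\ref{eq:4.2}), $(N+\beta)\mathsf E\theta_D\le\eps$. By (C1), $\min_a\mathcal L^aU_n\ge 0$ a.e.\ in $D\setminus\Gamma_n$. The process is uniformly nondegenerate in $D$, so It\^o's formula applies locally to functions in $\mathcal X$ \cite[Chapter 2, Sect.~10]{Kry80}. Together with (C2), it gives
$$\mathsf P\big(X_s\in\Gamma_n\text{ for some }s\le\theta_D\big)\ge U_n(\bar x)>1-7\eps.$$
The path on $[0,\theta_D]$ is almost surely compact. Hence it meets $\Gamma$ with probability at least $1-7\eps$. On this event it leaves $G$ at a point of $\Gamma$, where $g=0$. Therefore
$$v(\bar x)\le N\sup_\alpha\mathsf E\theta_D+7\eps\le 8\eps.$$

\smallskip
\emph{The bound for $u_c$.} Let $u\in C(\overline G)$ be a viscosity subsolution with $u\le g$ on $\partial G$. Since $\Gamma\cap\overline G\subset\partial G$, the maximum $m_n$ of $u^+$ on $\Gamma_n\cap\overline G$ tends to zero. By (C1), (C2), (\ref{eq:4.2}) and Lemma \ref{lem:1}(ii), the positive function $1-U_n+\psi+m_n$ is a supersolution of (\ref{eq:2.2}) in $G\setminus\Gamma_n$. It dominates $u$ on the boundary of this set. By comparison, $u(\bar x)\le 8\eps+m_n$ for all $n$.

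\smallskip
\emph{The bound for $w_c$.} Let $w\in C(\overline G)$ be a viscosity supersolution with $w\ge g$ on $\partial G$. Put
$$q=1-\psi-w,\qquad\lambda_n=\max\Big\{\eps,\ \sup_{E_n\cap\overline G}q\Big\}.$$
By Lemma \ref{lem:7}(a) and (\ref{eq:4.2}), the function $1-\psi-\lambda_n\widetilde V_n$ is a subsolution of (\ref{eq:2.2}) in $G$. It does not exceed $w$ on $\partial G$, that is, $q\le\lambda_n\widetilde V_n$ there. Indeed:
\begin{itemize}
\item on $\partial G\cap\partial D$ we have $q\le 0$;
\item on $\partial G\cap Q_n$ we have $q\le 1\le\lambda_n\widetilde V_n$;
\item the other points of $\partial G$ lie in $E_n\cap\Gamma_{n+1}$, where $q\le\lambda_n$ and $\widetilde V_n\ge 1$.
\end{itemize}
By Lemma \ref{lem:1},
\begin{equation} \label{eq:5.9}
q\le\lambda_n\widetilde V_n\quad\text{on }\overline G.
\end{equation}

Since $q$ is continuous on $\overline G$, the numbers $\lambda_n$ decrease to $\lambda=\max\{\eps,\sup_{E_\infty\cap\overline G}q\}$. Suppose that $\lambda>\eps$. Then $\lambda=q(y)$ for some $y\in E_\infty\cap\overline G$. By Lemma \ref{lem:7}(c), $y$ lies in an open ball of radius less than $2^{-n}$, whose closure does not contain $\bar x$ and on whose boundary $\widetilde V_n<1-\eps$. The connected set $G$ has points both inside and outside this ball, so it meets the boundary at some point $y_n$. By (\ref{eq:5.9}), $q(y_n)\le(1-\eps)\lambda_n$. As $y_n\to y$, we get $\lambda\le(1-\eps)\lambda$, which is impossible.

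Hence $\lambda=\eps$. Now (\ref{eq:5.9}) and $\widetilde V_n(\bar x)<1$ give $q(\bar x)\le\eps$, and so $w(\bar x)\ge 1-2\eps$. The inequality $w_c\le w_+$ is part of (\ref{eq:2.3}).
\end{proof}

\section{Proof of Theorem \ref{th:1} and final remarks}
\label{sec:6}
\begin{proof}[Proof of Theorem \ref{th:1}]
If (c) holds, then every bounded domain satisfies (P), and Theorem \ref{th:2} gives (a). By (\ref{eq:2.3}), (a) implies (b). If (c) fails, then (NP) holds, and Theorem \ref{th:3} shows that (b) fails.
\end{proof}

Theorem \ref{th:2} applies in situations where the SCR is false. Let $X$ be planar Brownian motion and let $G$ be a disc with a closed interior segment removed. Take $f=0$, with $g=0$ on the circle and $g=1$ on the segment. The zero function satisfies the equation up to the segment, so it solves the Dirichlet problem in the viscosity sense of \cite{Rok14}. But $v>0$ in $G$, so by \cite[Theorem 1]{Rok14} the SCR cannot hold. The stochastic envelopes nevertheless select $v$.

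The derivation of the DPP in \cite[Section 5]{Rok14} uses the SCR only through the equality $u_-=v=w_+$ on $G$. Hence, in any bounded domain satisfying (P),
$$v(x)=\sup_\alpha\mathsf E\left(\int_0^{\tau^\alpha}e^{-\beta s}f(X_s,\alpha_s)\,ds+e^{-\beta\tau^\alpha}v(X_{\tau^\alpha})\right)$$
for every family of stopping times $\tau^\alpha$ not exceeding the corresponding exit times.

Theorem \ref{th:3} requires no lower bound on the difference between the two matrices, and it applies to constant coefficients and two actions in the plane. In the bounds for $u_c$ and $w_c$, the positivity of $\beta$ was used only through Lemma \ref{lem:1}(i). This comparison principle also holds for Pucci's equation
$$\sup\{\Tr(cD^2u):\ \lambda_1I\le c\le\lambda_2I\}=0,\qquad 0<\lambda_1<\lambda_2,$$
see \cite[Chapter 5]{CafCab95}. Thus, for any $d\ge 2$ and any ratio $\lambda_2/\lambda_1>1$, there are a bounded domain and continuous boundary data with values $0$ and $1$ for which $w_c-u_c$ is as close to $1$ as we wish at some point. For $\lambda_1=\lambda_2$ the two envelopes always coincide, by Keldysh's theorem.

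In this last example the usual Perron solutions, defined without continuity on $\partial G$, do coincide. Indeed, the lower one is a nonnegative solution which tends to $1$ on the smooth part $\partial G\cap\partial D$ of the boundary, so it belongs to the upper class. The gap is therefore caused by the requirement of continuity up to the boundary.

\begin{thebibliography}{00}
\bibitem{Anc84}
Ancona A. Sur une conjecture concernant la capacit\'e et l'effilement. In Th\'eorie du potentiel (Orsay, 1983), Lecture Notes in Math. 1096, 34-68, Springer, Berlin, 1984.
\bibitem{ArmGar01}
Armitage D.H., Gardiner S.J. Classical potential theory. Springer, London, 2001.
\bibitem{BarBur95}
Barles G., Burdeau J. The Dirichlet problem for semilinear second-order degenerate elliptic equations and applications to stochastic exit time control problems. Comm. Partial Differential Equations. 20 (1995), 129-178.
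\bibitem{BarRou98}
Barles G., Rouy E. A strong comparison result for the Bellman equation arising in stochastic exit time control problems and its applications. Comm. Partial Differential Equations. 23 (1998), 1995-2033.
\bibitem{BaySir12}
Bayraktar E., S\^irbu M. Stochastic Perron's method and verification without smoothness using viscosity comparison: the linear case. Proc. Amer. Math. Soc. 140 (2012), 3645-3654.
\bibitem{BaySir13}
Bayraktar E., S\^irbu M. Stochastic Perron's method for Hamilton-Jacobi-Bellman equations. SIAM J. Control Optim. 51 (2013), 4274-4294.
\bibitem{CafCab95}
Caffarelli L.A., Cabr\'e X. Fully nonlinear elliptic equations. Amer. Math. Soc., Providence, 1995.
\bibitem{CafLee08}
Caffarelli L., Lee K.-A. Viscosity method for homogenization of highly oscillating obstacles. Indiana Univ. Math. J. 57 (2008), 1715-1741.
\bibitem{CarPicSil25}
Carlini E., Picarelli A., Silva F.J. A semi-Lagrangian scheme for Hamilton-Jacobi-Bellman equations with Dirichlet boundary conditions. Preprint arXiv:2503.20283.
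\bibitem{Cha04}
Chaumont S. Uniqueness to elliptic and parabolic Hamilton-Jacobi-Bellman equations with non-smooth boundary. C.R. Math. Acad. Sci. Paris. 339 (2004), 555-560.
\bibitem{CioMur82}
Cioranescu D., Murat F. Un terme \'etrange venu d'ailleurs. In Coll\`ege de France Seminar, Vol. II, Res. Notes in Math. 60, 98-138, Pitman, Boston, 1982.
\bibitem{CraIshLio92}
Crandall M., Ishii H., Lions P.-L. User's guide to viscosity solutions of second order partial differential equations. Bull. Amer. Math. Soc. 27 (1992), 1-67.
\bibitem{CriParPar26}
Criens D., Park H., Park J. Stochastic control representations for extremal solutions of HJB Dirichlet problems with measurable coefficients. Preprint arXiv:2611.21092.
\bibitem{GilTru01}
Gilbarg D., Trudinger N.S. Elliptic partial differential equations of second order. Springer, Berlin, 2001.
\bibitem{Her62}
Herv\'e R.-M. Recherches axiomatiques sur la th\'eorie des fonctions surharmoniques et du potentiel. Ann. Inst. Fourier. 12 (1962), 415-571.
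\bibitem{Kel41}
Keldysh M.V. On the solvability and stability of the Dirichlet problem. Uspekhi Mat. Nauk. 8 (1941), 171-231; On the Dirichlet problem. Dokl. Akad. Nauk SSSR. 32 (1941), 308-309.
\bibitem{Kry80}
Krylov N.V. Controlled diffusion processes. Springer, New York, 1980.
\bibitem{LeeLee23}
Lee K.-A., Lee S.-C. The Wiener criterion for fully nonlinear elliptic equations. arXiv:2301.00960.
\bibitem{Lio83}
Lions P.-L. A remark on Bony maximum principle. Proc. Amer. Math. Soc. 88 (1983), 503-508.
\bibitem{LloManWu05}
Llorente J.G., Manfredi J.J., Wu J.-M. $p$-harmonic measure is not additive on null sets. Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) 4 (2005), 357-373.
\bibitem{Luk74}
Luke\v{s} J. Th\'eor\`eme de Keldych dans la th\'eorie axiomatique de Bauer des fonctions harmoniques. Czechoslovak Math. J. 24 (1974), 114-125.
\bibitem{Net80}
Netuka I. The Dirichlet problem for harmonic functions. Amer. Math. Monthly. 87 (1980), 621-628.
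\bibitem{Rok14}
Rokhlin D.B. Verification by stochastic Perron's method in stochastic exit time control problems. J. Math. Anal. Appl. 419 (2014), 433-446. References are to arXiv:1310.8411.
\bibitem{Saf89}
Safonov M.V. On the classical solution of nonlinear elliptic equations of second order. Math. USSR-Izv. 33 (1989), 597-612.
\bibitem{Swi97}
\'Swi\c{e}ch A. $W^{1,p}$-interior estimates for solutions of fully nonlinear, uniformly elliptic equations. Adv. Differential Equations. 2 (1997), 1005-1027.
\bibitem{Wol07}
Wolff T.H. Gap series constructions for the $p$-Laplacian. J. Anal. Math. 102 (2007), 371-394.
\end{thebibliography}
\end{document}
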